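# A nearly tight iteration lower bound for SMO-type training algorithms with exact greedy selection for the large-sample LS-SVM model

Claude

*Autonomous unpublished manuscript*

**Abstract**
Sequential minimal optimization (SMO) trains the least squares support vector machine (LS-SVM) by selecting working sets greedily, often together with conjugate or momentum directions. We determine, up to logarithmic factors, how much these devices can achieve in the worst case. We consider randomized algorithms that access the kernel matrix through a bounded number of operations per iteration. An operation evaluates a linear form, or selects exactly the largest of polynomially many convex scores, each depending on boundedly many linear forms. This class contains first-order, second-order, maximum gain and conjugate functional gain SMO. Let $n$ be the sample size, $\gamma$ the penalty parameter and $\epsilon$ the relative dual error, with $\gamma_0\le\gamma\le1/\epsilon\le n^{1/200}$ for a constant $\gamma_0$. Over kernels with diagonal at most one, every such algorithm needs $\Omega(n\sqrt\gamma\log(1/\epsilon)/\log^2n)$ iterations. Accelerated random coordinate descent matches this within a factor $\log^2n$. For regression with the radial basis function kernel in dimension $n$, the bound holds with any fixed exponent of $\gamma$ below $1/2$. The proof applies more generally to algorithms that test polynomially many linear inequalities and pay only for the violated ones.

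**Keywords** LS-SVM model · Sequential minimal optimization · Functional gain · Working set selection · Lower bound

## 1 Introduction

The least squares support vector machine (abbreviated as LS-SVM) of Suykens and Vandewalle [1] reduces kernel classification and regression to one dense linear system. For large samples this system is solved iteratively, and training slows down as the penalty parameter $\gamma$ grows.

Much work has aimed to reduce this slowdown. Chu et al. [2] improved the conjugate gradient (CG) solver. Keerthi and Shevade [3] adapted sequential minimal optimization (SMO) to the LS-SVM. López and Suykens [4] and Bo et al. [5] used second-order information to select the working set. López et al. [6] added momentum, and Torres-Barrán et al. [7] developed conjugate SMO for the standard SVM. Yu et al. [8] combined conjugacy with functional gain selection (CFGSMO), and suggested that better selection strategies could improve it further. The underlying question is how far any such combination can go.

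For bounded kernels, the accelerated random coordinate methods of Nesterov [9], Lee and Sidford [10] and Lin et al. [11] need $O(n\sqrt\gamma\log(1/\epsilon))$ iterations. Greedy selection uses far more information. Ramesh et al. [12] showed that it can give substantially better rates than random selection without acceleration, and Lu et al. [13] studied its acceleration.

Existing lower bounds do not limit this advantage. Simchowitz [14], Braverman et al. [15], Dereziński et al. [16] and Shamir [17] count matrix-vector products. Since SMO maintains the whole gradient, their bounds miss the factor $n$ in its iteration count. The coordinate-method bounds in [10, 18] concern restricted classes of updates. Kacham and Woodruff [19] study adaptive linear measurements, and Dorn et al. [20] study exact function values. These models charge for every number inspected. In contrast, $n$ greedy iterations inspect more linear forms than the kernel matrix has independent entries.

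We prove a lower bound in which an exact greedy selection counts as one operation. For the class of Definition 4.1 and $\gamma_0\le\gamma\le1/\epsilon\le n^{1/200}$, the optimal worst-case number of iterations over bounded kernels lies between
$$c\,\frac{n\sqrt\gamma\log(1/\epsilon)}{\log^2n}\qquad\text{and}\qquad C\,n\sqrt\gamma\log(1/\epsilon).$$
The algorithm may use exact arithmetic, unlimited memory and arbitrary search directions. It may even maximize the functional gain over all pairs at unit cost.

As in [14], the hard instance comes from a Gaussian symmetric matrix. The proof has two main steps. First, we show that few independent comparisons can be nearly tied, so exact selection can be simulated by smooth tests. This is related to Nazarov's estimate for polytopes [21] and uses the dilation formula behind convex influences [22]. Second, we prove a conservation law for a vector driven by the posterior mean of the matrix. Following posterior means and covariances is in the spirit of stochastic localization [23]. Posteriors on affine slices also appear in [20].

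Section 2 recalls the model and Sect. 3 its solvers. Section 4 defines the algorithm classes. Section 5 proves the lower bound for a random quadratic, and Sect. 6 turns this quadratic into training sets. Section 7 concludes. Table 1 lists the main notation.

**Table 1** Notation table

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $n$ | Sample size | $\gamma$ | Penalty parameter |
| $K,\widetilde K$ | Kernel matrix, $K+I/\gamma$ | $\mathcal D,G$ | Dual function, its gradient |
| $Z,W$ | Gaussian matrices of order $p$ | $J,F$ | Numbers of steps and hits |
| $A_t,S_t$ | Normal and slack of a test | $\bar Z_t,\Sigma_t$ | Posterior mean and covariance |
| $\lvert\cdot\rvert$ | Euclidean or Frobenius norm | $\lVert\cdot\rVert$ | Operator norm |

## 2 Preliminaries of the LS-SVM model

Let $(x_i,y_i)$, $1\le i\le n$, be a training set with kernel matrix $K\succeq0$. We call the kernel *bounded* if $K_{ii}\le1$ for all $i$. The dual problem of the LS-SVM is
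$$\min_\alpha\ \mathcal D(\alpha)=\tfrac12\alpha^T\widetilde K\alpha-y^T\alpha\qquad\text{s.t.}\quad\mathbf 1^T\alpha=0.\tag{1}$$
Its gradient is $G(\alpha)=\widetilde K\alpha-y$, and its optimal value is $\mathcal D^*$. A feasible $\alpha$ is an *$\epsilon$-solution* if
$$\mathcal D(\alpha)-\mathcal D^*\le\epsilon\,(\mathcal D(0)-\mathcal D^*).$$

## 3 Related works of the LS-SVM solution

### 3.1 Accelerated coordinate descent

Suppose $g$ is $\mu$-strongly convex with coordinatewise $L$-Lipschitz partial derivatives. The method of [11] uses one partial derivative per iteration and satisfies
$$\mathbb Eg(z_k)-g^*\le2\bigl(1-\sqrt{\mu/L}/n\bigr)^k(g(z_0)-g^*).$$
Let $\Pi$ be the projector onto $\mathbf 1^\perp$, and take
$$g(z)=\tfrac12z^T\Pi K\Pi z+|z|^2/(2\gamma)-y^T\Pi z.$$
Then $\mathcal D(\Pi z)\le g(z)$ and $g^*=\mathcal D^*$. For a bounded kernel we may take $\mu=1/\gamma$ and $L=4+1/\gamma$. Hence, for $\gamma\ge1$ and $\epsilon\le1/2$, an $\epsilon$-solution is found with probability $0.9$ in $O(n\sqrt\gamma\log(1/\epsilon))$ iterations.

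### 3.2 SMO and functional gain

Exact minimization along $h_{ij}=e_i-e_j$ decreases $\mathcal D$ by the functional gain
$$\frac{(G_i(\alpha)-G_j(\alpha))^2}{2\,h_{ij}^T\widetilde Kh_{ij}}.\tag{2}$$
First-order SMO selects the extreme entries of $G$. Second-order and functional gain SMO select $i$ by maximizing $-G_i$ or $|G_i|$, and then select $j$ by maximizing (2). The maximum gain rule maximizes (2) over all pairs.

CFGSMO moves along $s_k=h_{ij}+r_ks_{k-1}$ with step length $\rho_k$, where
$$r_k=-\frac{s_{k-1}^T\widetilde Kh_{ij}}{s_{k-1}^T\widetilde Ks_{k-1}},\qquad\rho_k=-\frac{s_k^TG(\alpha)}{s_k^T\widetilde Ks_k}.\tag{3}$$

Once $\alpha$ and the directions are known, every numerator and denominator in (3) is an affine function of $K$. The gain (2) is a convex function of two such quantities, if we set it to $+\infty$ when its denominator is not positive.

## 4 The proposed violation model

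All algorithms below know $y$, $\gamma$ and $\epsilon$. They may be randomized, and their memory and computation are unlimited. They learn about the inputs only through the stated operations, which may depend on all earlier answers. All decision maps are Borel.

**Definition 4.1** An *SMO-type algorithm of order $a$* performs at most $a$ of the following operations per iteration.

- **Evaluation:** obtain the exact value of a linear form $\langle A,K\rangle$.
- **Selection:** specify $N\le n^a$ scores, each a convex function, possibly $+\infty$, of at most $a$ linear forms in $K$. Obtain the index of the largest score, with ties broken by index.

All methods of Sect. 3 have bounded order. So do their variants with momentum, or with maximum gain over working sets of any fixed size. Sampling $i$ in proportion to $|G_i|$ is also a selection, since one can maximize $|G_i|$ divided by independent exponential variables. A full product $Kx$, as used by CG, counts as $n$ evaluations.

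**Definition 4.2** A *violation algorithm* makes *tests*. A test $(A,b)$ returns $\max\{\langle A,K\rangle-b,0\}$. It is a *violation* if the answer is nonzero.

We will allow polynomially many tests and count only the violations. An evaluation needs the two tests $(\pm A,0)$ and at most one violation. Algorithm 1 implements a selection exactly. Its polytopes are specified in Lemma 5.1.

**Algorithm 1** Exact selection by tests

1. Order the candidates uniformly at random. Evaluate the forms of the first candidate and make it the leader.
2. For each later candidate $i$:
   - Let $\mathcal C$ be the convex set of values of its forms for which $i$ does not beat the leader. Choose a polytope $\mathcal P\subseteq\mathcal C$.
   - Test the inequalities defining $\mathcal P$, stopping at the first violation.
   - If there is a violation, or $\mathcal P$ is empty, evaluate the forms of $i$ and update the leader if necessary.
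3. Return the leader.

## 5 Lower bound

Let $Z$ be a standard Gaussian element of the space of symmetric $p\times p$ matrices with the Frobenius inner product. This space has dimension $m=p(p+1)/2$. Put $W=\sqrt{2/p}\,Z$. In Sect. 6, $K$ will be an affine function of $W$, so tests on $K$ become tests on $Z$.

Throughout this section $p$ is large, and all procedures have a number of steps $J\ge p$ bounded by a fixed power of $p$. Constants may depend on that power and on $a$. An event has *overwhelming probability* if its complement has probability smaller than every fixed power of $1/p$. We write
$$\lambda=p^{-1/100},\qquad\eta=\lambda^3,\qquad\ell=\log^2p.$$

We use four standard facts.

- **(F1)** A probability density proportional to $e^{-|z|^2/2-U(z)}$ on an affine space, with $U$ convex and possibly infinite, is a 1-Lipschitz image of the standard Gaussian [24]. Its covariance is at most $I$. A 1-Lipschitz function deviates from its mean by more than $r$ with probability at most $2e^{-r^2/2}$.
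- **(F2)** Marginals of log-concave functions are log-concave [25].
- **(F3)** A log-concave density on $\mathbb R^q$ with mean zero and identity covariance is at most $C_qe^{-c_q|x|}$ [26]. The standard deviation of a nonnegative log-concave variable is at most its mean [27].
- **(F4)** With overwhelming probability, $\|W\|\le2+p^{-1/3}$ [28]. In a suitable orthonormal basis starting with any prescribed unit vector, $W$ is tridiagonal. Its diagonal entries have law $N(0,2/p)$, and its $j$-th off-diagonal entry has law $\chi_{p-j}/\sqrt p$ [29].

### 5.1 Posterior distribution

It is useful to generalize tests. At step $t$, a *procedure* chooses a unit matrix $A_t$, a number $b_t$ and a log-concave function $f_t:\mathbb R\to[0,1]$. The *slack* is $S_t=b_t-\langle A_t,Z\rangle$. With probability $f_t(S_t)$ the step is a *miss*, and only this fact is reported. Otherwise it is a *hit*, and $z_t=\langle A_t,Z\rangle$ is revealed. A test has $f_t=1_{[0,\infty)}$, and an evaluation has $f_t=0$. Let $F$ be the number of hits.

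We require $A_t$ to be orthogonal to the normals of all earlier hits. This loses nothing, because the component of $Z$ along those normals is known. If nothing remains of $A_t$ after removing that component, the step is idle and counts as neither a hit nor a miss. The procedure's own random seed is part of its initial history.

Given the history at time $t$, the matrix $Z$ lies in the affine slice determined by the hits. Its density with respect to the standard Gaussian measure on that slice is
$$\pi_t^{-1}\prod_{\text{misses }j\le t}f_j(S_j),\tag{4}$$
where $\pi_t\le1$ is the normalizing constant. Thus (F1) applies, also at bounded stopping times. Write $\mathbb E_t$, $\bar Z_t$ and $\Sigma_t$ for the conditional expectation, mean and covariance. Put $Q_t=I-\Sigma_t\succeq0$.

**Lemma 5.1** *Algorithm 1 can be run with polynomially many tests and $O(\log(2N))$ expected violations.*

*Proof* Given the history, the forms of candidate $i$ have a log-concave joint law. If it is a point mass, their values are known. Otherwise, put it in isotropic position in its affine hull, of dimension $q\le a$. Its density is bounded by (F3), and its mass outside the ball of radius $r=\sqrt{2qN}$ is at most $1/(2N)$.

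Let $\mathcal P$ be the convex hull of the grid cubes of side $h$ that lie in both $\mathcal C$ and this ball. The uncovered part of the intersection is within $h\sqrt q$ of its boundary, so it has volume $O(hr^{q-1})$. An inverse polynomial $h$ therefore gives $\mathcal C\setminus\mathcal P$ conditional probability at most $1/N$. The polytope has polynomially many facets.

In expectation, at most one candidate is evaluated without becoming the leader. A random order produces at most $1+\log N$ leaders in expectation. Each evaluated candidate costs at most $a+1$ violations. □

**Lemma 5.2** *Every procedure has the following properties.*

*(a) Let $\varphi_t>0$ be chosen before step $t$ and have standard Gaussian mean at most one. Then*
$$\mathbb E\Bigl[\log\frac1{\pi_J}+\sum_{\text{hits }t}\log\varphi_t(z_t)\Bigr]\le1+\mathbb EF\log J.$$

*(b) For each $t$,*
$$\mathbb E\operatorname{tr}Q_t=\mathbb E|\bar Z_t|^2\le C(1+\mathbb EF)\log p,\qquad\mathbb E\operatorname{tr}(I-\Sigma_t/\lambda)_+\le C(1+\mathbb EF).$$

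*(c) With overwhelming probability, $|\bar Z_t-\bar Z_{t-1}|\le\ell$ for all $t$.*

*Proof* (a) Fix a set $\mathcal S$ of steps. Consider the experiment in which exactly these steps are declared hits. Their values are independent standard Gaussians, and given these values $Z$ is Gaussian on the slice. The law of the real history, restricted to the event that the hit set is $\mathcal S$, has density at most $\pi_J$ with respect to this experiment. Hence
$$\mathbb E\Bigl[1_{\{\text{hit set}=\mathcal S\}}\,\pi_J^{-1}\prod_{t\in\mathcal S}\varphi_t(z_t)\Bigr]\le1.$$
Multiply by $J^{-|\mathcal S|}$ and sum over $\mathcal S$. The total is at most $(1+1/J)^J\le e$, and Jensen's inequality gives (a).

(b) We may stop the procedure at time $t$. The identity follows from $m=\mathbb E|Z|^2=\mathbb E|\bar Z_t|^2+\mathbb E\operatorname{tr}\Sigma_t$.

Let $P$ project onto the directions of the slice, and let $\sigma_i$ be the eigenvalues of $\Sigma_t$ on those directions. The relative entropy of (4) is at most $\log(1/\pi_t)$. Gaussians maximize entropy for a given covariance, so
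$$|P\bar Z_t|^2+\sum_i(\sigma_i-1-\log\sigma_i)\le2\log(1/\pi_t).$$
In particular, $\Sigma_t$ has at most $F+C\log(1/\pi_t)/\log p$ eigenvalues below $\lambda$. Also $|\bar Z_t|^2=|P\bar Z_t|^2+\sum_{\text{hits}}z_j^2$. Both bounds now follow from (a) with $\varphi(z)=e^{z^2/4}/\sqrt2$.

(c) Condition on the history at time $t-1$. Let $x$ be the standardization of $\langle A_t,Z\rangle$, let $g$ be its density, and put $\mu(x)=\mathbb E_{t-1}[Z-\bar Z_{t-1}\mid x]$.

For each unit $B$ there is an isotropic log-concave pair $(x,x')$ with $|\langle B,Z-\bar Z_{t-1}\rangle|\le|(x,x')|$. By (F3), for an absolute $c>0$,
$$\mathbb E_{t-1}\bigl[e^{c|(x,x')|}\mid x\bigr]\le C/g(x).$$
Jensen's inequality and a supremum over a countable dense set of $B$ give $e^{c|\mu(x)|}\le C/g(x)$. Therefore $\mathbb E_{t-1}e^{c|\mu(x)|/2}\le C\int\sqrt g\le C'$. The answer depends on $Z$ only through $x$, so $\bar Z_t-\bar Z_{t-1}=\mathbb E_t\mu(x)$. Jensen's inequality, Markov's inequality and a union bound finish the proof. □

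### 5.2 Removal of sharp thresholds

The misses may greatly outnumber the dimension $m$. The next lemma shows that those with small slack are nevertheless close to a small subspace.

**Lemma 5.3** *Suppose a procedure uses only tests and $\mathbb EF\le T$, where $T\ge1$. There is a random subspace $\mathcal M$ with $\mathbb E\dim\mathcal M\le CT$ such that every miss satisfies*
$$S_t\ge\tfrac14\lambda^2\operatorname{dist}(A_t,\mathcal M).$$

*Proof* Put $h=m^{-2}$ and continue the procedure for $R=\lceil\lambda m^2\rceil$ rounds. For each original miss $t$, maintain a valid inequality $\langle A_t,Z\rangle\le b_t'$, starting with $b_t'=b_t$.

Let $\bar Z$ and $\Sigma$ be the posterior mean and covariance at the start of a round. Test in turn the lowered thresholds
$$b_t'-h\,(b_t'-\langle A_t,\bar Z\rangle).$$
Adopt each one that holds, and end the round at its first hit, padding with idle steps. Call a round *clean* if it has no hit.

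At the start of a round, the posterior is a Gaussian restricted to a polyhedron in a slice of dimension $m'\le m$. The round is clean exactly when $Z$ lies in this polyhedron contracted by $1-h$ about $\bar Z$. A change of variables and Jensen's inequality show that the conditional probability of this event is
$$(1-h)^{m'}\,\mathbb E\exp\Bigl(h\langle Z,Z-\bar Z\rangle-\tfrac{h^2}2|Z-\bar Z|^2\Bigr)\ge\exp\bigl(-h\operatorname{tr}(I-\Sigma)-2h^2m\bigr).$$
Let $F'$ be the number of additional hits. Summing over rounds and applying Lemma 5.2(b) to the continued procedure gives
$$\mathbb EF'\le C\lambda\log p\,(T+\mathbb EF').$$
Since $F'\le m$ and $\lambda\log p\to0$, we get $\mathbb EF'\le T$. Also, at least $R-m\ge R/2$ rounds are clean.

By (F3), a clean round lowers $b_t'$ by at least $h\langle A_t,\Sigma A_t\rangle^{1/2}\ge h|\Sigma A_t|$. Let $\bar\Sigma$ be the average of $\Sigma$ over clean rounds. The final inequalities are valid, so
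$$S_t\ge\tfrac12\lambda|\bar\Sigma A_t|.$$
Let $\mathcal M$ be spanned by the eigenvectors of $\bar\Sigma$ with eigenvalue at most $\lambda/2$. The stated slack bound follows. The function $\Sigma\mapsto\operatorname{tr}(I-\Sigma/\lambda)_+$ is convex, and hence
$$\dim\mathcal M\le2\operatorname{tr}(I-\bar\Sigma/\lambda)_+\le\frac4R\sum_{\text{rounds}}\operatorname{tr}(I-\Sigma/\lambda)_+.$$
Lemma 5.2(b) bounds the expectation by $CT$. □

Call a procedure *smooth* if each step is an evaluation or uses
$$f(s)=(1-e^{-s/\eta})^4\,1_{\{s>0\}}.\tag{5}$$

**Lemma 5.4** *A violation algorithm with at most $T\ge1$ expected violations can be simulated exactly by a smooth procedure with at most $CT$ expected hits.*

*Proof* We use two successive simulations.

*First simulation.* Put $\zeta=(2J)^{-2}$. Normalize each test relative to the hits of this simulation, and lower its threshold by an independent uniform number in $[0,\zeta]$. The answer determines the original answer.

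A hit that is not an original violation has $z_t$ in a known interval $I_t$ of length $\zeta$. Let $F'$ count these hits. Lemma 5.2(a) with $\varphi_t=(1+\zeta^{-1}1_{I_t})/2$ gives
$$2\,\mathbb EF'\log(2J)\le1+(T+\mathbb EF')\log(2J).$$
Thus this simulation has at most $3T$ expected hits. From now on, $A_t$ and $S_t$ denote its normals and slacks, and $\mathcal M$ is its subspace from Lemma 5.3. Put $\zeta'=(2J)^{-3}$. Because the thresholds are random, the expected number of steps with $0\le S_t<\zeta'$ is at most one.

*Second simulation.* We reproduce the first simulation using (5). Let $\sigma_t$ be the distance from $A_t$ to the span of the earlier hit normals of the second simulation. If $\sigma_t=0$, then $S_t$ is known. Otherwise, make a step of type (5) with normalized slack $S_t/\sigma_t$. A miss implies $S_t>0$ and a hit reveals $S_t$, so the simulation is exact.

The hits with $S_t<\zeta'$ number at most $3T+1$ in expectation. Since $1-f(s)\le4e^{-s/\eta}$, those with $S_t>\eta\ell\sigma_t$ number at most one in expectation. Let $g$ be the number of remaining hits, and put $u_t=A_t/S_t$ for each of them.

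Each $u_t$ has distance at least $\sigma_t/S_t\ge1/(\eta\ell)$ from the span of its predecessors. So these vectors span a parallelepiped of volume at least $(\eta\ell)^{-g}$.

Let $\Psi$ multiply by $\zeta'$ on $\mathcal M$ and by $\lambda^2/4$ on $\mathcal M^\perp$. Lemma 5.3 and $S_t\ge\zeta'$ give $|\Psi u_t|\le\sqrt2$. The map $\Psi$ multiplies $g$-dimensional volumes by at least $(\zeta')^{\dim\mathcal M}(\lambda^2/4)^g$. Hadamard's inequality yields
$$\Bigl(\frac{\lambda^2}{4\sqrt2\,\eta\ell}\Bigr)^g\le(2J)^{3\dim\mathcal M}.$$
As $\lambda^2/\eta=p^{1/100}$, we obtain $g\le C\dim\mathcal M$. □

### 5.3 Covariance of a smooth procedure

Put
$$X_t=\mathbb E_tW,\qquad C_t=\mathbb E_t(W-X_t)^2,\qquad R_t=(1+1/p)I-C_t.$$
The matrix $R_t$ is positive semidefinite by (F1). It measures how much has been learned about the product of $W$ with each vector.

**Lemma 5.5** *For a smooth procedure there are random weights $w_j\ge0$ with $\mathbb E\sum_jw_j\le C(1+\mathbb EF)\eta^{-2}$ such that, for all $t$ and all vectors $u$,*
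$$|R_tu|\le\frac2p\sum_{j\le t}\mathbb E_t[w_j]\,|A_ju|.\tag{6}$$

*Proof* Let $V=-\log f$. For $s>0$, differentiation of (5) gives
$$f|V'|\le4\eta^{-1}(1-f),\qquad fV'^2\le16\eta^{-2}(1-f),\qquad0\le fV''\le4\eta^{-2}(1-f).\tag{7}$$
Write $V_j'=V'(S_j)$ and $V_j''=V''(S_j)$. Give idle steps weight zero, and define
$$w_j=\ell|V_j'|+V_j'^2+1/J\quad\text{for a miss},\qquad w_j=2+\sum_{\text{misses }i}V_i''\langle A_i,A_j\rangle^2\quad\text{for a hit}.$$
The hit normals are orthonormal, and $1-f$ is the probability of a hit. So (7) gives the bound on $\mathbb E\sum_jw_j$.

Fix $t$ and put
$$U(z)=\sum_{\text{misses }j\le t}V(b_j-\langle A_j,z\rangle),\qquad\Gamma B=\mathbb E_t[\partial_BU(Z)\,(Z-\bar Z_t)].$$
The function $f$ is twice continuously differentiable with bounded derivatives. Integration by parts on the slice therefore gives $Q_tB=\Gamma B$ for $B$ parallel to the slice. For $B$ orthogonal to it, $Q_tB=B$. Consequently,
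$$Q_tB=\sum_{j\le t}\langle A_j,B\rangle D_j,\qquad D_j=\begin{cases}-\mathbb E_t[V_j'(Z-\bar Z_t)]&\text{for a miss},\\A_j-\Gamma A_j&\text{for a hit}.\end{cases}$$

We claim that $|D_j|\le\mathbb E_tw_j$. For a miss, let $Y=\langle B,Z-\bar Z_t\rangle$ with $|B|=1$. Then
$$|V_j'Y|\le\ell|V_j'|+V_j'^2+Y^21_{\{|Y|>\ell\}},$$
and the last term has conditional mean at most $1/J$ by (F1).

For a hit, consider the integral of $e^{-|z|^2/2-U(z+rA_j)}$ over the slice. It is log-concave in $r$ by (F2). Differentiating twice at zero gives $\operatorname{Var}_t(\partial_{A_j}U)\le\mathbb E_t\partial_{A_j}^2U$. Since $\Sigma_t\preceq I$,
$$|D_j|\le1+\bigl(\mathbb E_t\partial_{A_j}^2U\bigr)^{1/2}\le\mathbb E_tw_j.$$

Finally, write $u\odot v=(uv^T+vu^T)/2$. Then
$$v^TR_tu=\frac2p\sum_{i=1}^p\langle Q_t(e_i\odot u),e_i\odot v\rangle=\frac2p\sum_{j\le t}\langle A_ju,D_jv\rangle,$$
which proves (6). □

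### 5.4 Conservation law

Fix a unit vector $v_0$ and a number $\delta$ with $p^{-1/200}\le\delta\le1/16$. Put $\theta=1-\delta$ and consider
$$\Phi(x)=\tfrac12x^THx-v_0^Tx,\qquad H=(1+\theta^2)I-\theta W.\tag{8}$$
Suppose a violation algorithm outputs $\hat x$ after at most $T$ expected violations, where $1\le T\le p/\delta$. We analyze a procedure with two phases. The first is the smooth simulation of Lemma 5.4. The second has $M=\lceil2\delta^{-1}\log p\rceil$ rounds of $p$ evaluations, specified below.

Divide time into blocks. A block ends as soon as $X_t$ has moved by at least $p^{-1/6}$ in Frobenius norm since the block began. Blocks also end when the first phase or a round ends. From now on, the subscript $k$ on $X$, $C$, $R$ and $\mathbb E$ refers to the end of block $k$. Let $k_0$ and $\bar k$ be the last blocks of the two phases. Define
$$\Delta_k=X_k-X_{k-1},\qquad d_k=\Delta_kv_{k-1},\qquad v_k=v_{k-1}+\theta d_k,$$
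$$\Lambda_k=\sum_{j\le k}|d_j|^2,\qquad\phi_k=v_k^TC_kv_k.$$
A round that starts after block $i$ evaluates all entries of $Wv_i$.

The vector $v_k$ is an auxiliary iterate, and $\phi_k$ is the remaining variance of $Wv_k$. Identity (10) below says that learning this product uses up only a fraction $1-\theta^2$ of the variance that it resolves.

**Lemma 5.6** *Put $\beta=p^{-0.06}$ and $u=\hat x-v_{k_0}$. With probability $1-o(1)$, the following hold uniformly for $0\le i\le k\le\bar k$:*
$$|v_k-v_i|^2=\theta^2(\Lambda_k-\Lambda_i)+O(\beta),\qquad v_0^Tv_k=1+O(\beta),\tag{9}$$
$$\phi_k=1-(1-\theta^2)\Lambda_k+O(\beta),\tag{10}$$
$$\sum_{i<j\le k}|\Delta_jv_i|^2\le\phi_i+O(\beta),\tag{11}$$
$$\Phi(v_{\bar k})=-\tfrac12+\tfrac12\theta^2\phi_{\bar k}+O(\beta),\qquad|u^T(v_{\bar k}-v_{k_0})|\le\beta|u|.\tag{12}$$

*Proof* The two phases together have $\mathbb EF=O(p\delta^{-1}\log p)$. Orthogonality of martingale increments and Lemma 5.2(b) give $\mathbb E\sum_k|\Delta_k|^2=o(p^{0.01})$. By the Markov and Doob inequalities and Lemma 5.2(c), with probability $1-o(1)$,
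$$\sum_k|\Delta_k|^2\le p^{0.01},\qquad\max_k|X_k|\le p^{0.01},\qquad\max_k|\Delta_k|\le2p^{-1/6}.\tag{13}$$
In particular, $\bar k\le2p^{1/3+0.01}$.

Lemma 5.5 gives $\mathbb E\sum_jw_j=o(p^{1.07})$. Whether step $j$ belongs to block $k$ is known at the end of that block. So the same inequalities give, with probability $1-o(1)$,
$$\max_k\frac2p\sum_j\mathbb E_kw_j\le p^{0.07},\qquad\frac2p\sum_k\sum_{j\text{ in block }k}\mathbb E_kw_j\le p^{0.07}.\tag{14}$$

Next, let a matrix $B$ and a vector $v$ be known at the end of block $k-1$. With overwhelming probability,
$$|B\Delta_kv|\le\ell p^{-1/2}|B||v|,\tag{15}$$
$$\bigl|v^T(C_{k-1}-C_k)v-|\Delta_kv|^2\bigr|\le\ell p^{-1/2}|v|^2.\tag{16}$$
To see this, normalize $|B|=|v|=1$ and put $Y=W-X_{k-1}$. By (F1), $|BYv|$ has conditional second moment at most $2/p$. It is also $\sqrt{2/p}$-Lipschitz in $Z$. Thus $\sqrt p\,|BYv|$ has a bounded exponential moment, which passes to $B\Delta_kv=\mathbb E_kBYv$ by Jensen's inequality. This gives (15).

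Likewise, $|Yv|$ is $\sqrt{2/p}$-Lipschitz with bounded mean. So $\sqrt p\,(|Yv|^2-\mathbb E_{k-1}|Yv|^2)$ has a bounded exponential moment. Since $v^TC_kv=\mathbb E_k|Yv|^2-|\Delta_kv|^2$, this gives (16).

By a union bound, we may use (15) and (16) for every block and every $v=v_i$ with $i<k$. For $B$ we may take any normal from an earlier block, $X_{k-1}$, any $v_i^T$ with $i<k$, and, when $k>k_0$, also $u^T$.

We now argue by induction on $k$, assuming $|v_i|\le p^{0.01}$ for $i<k$. Summing (16) proves (11). Expanding $v_j=v_{j-1}+\theta d_j$ and bounding each $v_i^Td_j$ by (15) proves (9). In both cases the total error is $O(\bar k\,\ell p^{-1/2+0.02})=o(\beta)$.

For (10), apply (6) to $d_j$ at the end of block $j$. Use (15) for normals from earlier blocks, and $|A d_j|\le|d_j|\le2p^{-1/6+0.01}$ for normals from block $j$. By (14),
$$\sum_{j\le k}|R_jd_j|\le p^{0.08}\bigl(\bar k\,\ell p^{-1/2}+2p^{-1/6}\bigr)=o(\beta p^{-0.01}).\tag{17}$$
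Now expand
$$\phi_j=v_{j-1}^TC_jv_{j-1}+2\theta v_{j-1}^TC_jd_j+\theta^2d_j^TC_jd_j.$$
By (16), the first term is $\phi_{j-1}-|d_j|^2$ up to a small error. Since $C_jd_j=(1+1/p)d_j-R_jd_j$, the other two terms are $\theta^2|d_j|^2$ up to a small error. By (13) and (15)–(17), all these errors sum to $O(\beta)$. As $\phi_0=1+1/p$, this proves (10).

Because $\phi_k\ge0$, (10) gives $\Lambda_k\le2/\delta$. By (9),
$$|v_k|^2=1+\theta^2\Lambda_k+O(\beta)\le4/\delta.$$
This closes the induction.

For (12), observe that
$$v_j^TX_jv_j-v_{j-1}^TX_{j-1}v_{j-1}=2\theta|d_j|^2+v_{j-1}^Td_j+2\theta v_{j-1}^TX_{j-1}d_j+\theta^2d_j^T(X_{j-1}+\Delta_j)d_j.$$
By (13) and (15), summation gives $v_{\bar k}^TX_{\bar k}v_{\bar k}=2\theta\Lambda_{\bar k}+O(\beta)$. By (F1), replacing $X_{\bar k}$ with $W$ changes this by $o(\beta)$ with overwhelming probability. Substitute these values in (8) and use (10) to obtain the first part of (12). The second part follows by summing (15) with $B=u^T$. □

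**Theorem 5.1** *For every $a$ there is $c>0$ with the following property for all large $p$. Let $p^{-1/200}\le\delta\le1/16$ and $p^{-1/200}\le\xi\le1/2$. Suppose a violation algorithm makes at most $p^a$ tests on $W$, and its expected number of violations is at most*
$$T=\frac{c\,p\log(1/\xi)}{\delta\log p}.$$
*Then, with probability at least $0.9$, the matrix $H$ is positive definite and the output satisfies*
$$\Phi(\hat x)-\Phi^*\ge\frac{\delta\xi}{24}\,(\Phi(0)-\Phi^*).$$

*Proof* By (F4), $H\succeq\delta^2I/2$ with overwhelming probability. Let $x^*$ be the minimizer.

*The optimal value.* Use the tridiagonal basis of (F4) starting with $v_0$. With overwhelming probability, the diagonal and off-diagonal entries in row $j$ differ from $0$ and $1$ by $O(\ell p^{-1/2}+j/p)$. The vector $z=(1,\theta,\dots,\theta^{p-1})$ therefore satisfies $|Hz-v_0|\le p^{-0.4}$. Since
$$\Phi(z)=-\tfrac12+\tfrac12z^T(Hz-v_0),\qquad0\le\Phi(z)-\Phi^*\le\delta^{-2}|Hz-v_0|^2,$$
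we obtain
$$\Phi^*=-\tfrac12+O(\beta).\tag{18}$$

*The first phase.* Put $L=\sum_{k\le k_0}|\Delta_k|^2$. Lemmas 5.2 and 5.4 give $\mathbb EL\le CT\log p/p$. For small $c$, with probability at least $0.95$,
$$L\le\frac{\log(1/\xi)}{128\,\delta}.$$
We work on this event, together with those of Lemma 5.6 and (13).

Group the first-phase blocks into at most $8L+1$ consecutive windows, each with $\sum|\Delta_j|^2\le1/4$. For a window $i<j\le k$, (9) and (11) give
$$\Lambda_k-\Lambda_i\le2\sum_j|\Delta_jv_i|^2+2\sum_j|\Delta_j|^2|v_{j-1}-v_i|^2\le2\phi_i+\tfrac12(\Lambda_k-\Lambda_i)+O(\beta).$$
Thus $\Lambda_k-\Lambda_i\le4\phi_i+O(\beta)$. By (10), $\phi_k\ge(1-8\delta)\phi_i-O(\beta)$. Iterating over the windows yields
$$\phi_{k_0}\ge\tfrac12e^{-128\delta L}-O(\beta/\delta)\ge\xi/2-O(\beta/\delta).\tag{19}$$

*The second phase.* If a round starts after block $i$ and ends with block $k$, then $Wv_i$ is known at its end. So $C_kv_i=0$, and (9) gives
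$$\phi_k=(v_k-v_i)^TC_k(v_k-v_i)\le\Lambda_k-\Lambda_i+O(\beta).$$
By (10), $\phi_k\le\phi_i/(1+\delta)+O(\beta)$. After $M$ rounds, $\phi_{\bar k}=O(\beta/\delta)$. Equations (12) and (18) then imply
$$|v_{\bar k}-x^*|^2=O(\beta/\delta^3)=o(\xi/\delta).\tag{20}$$

*The error of the output.* Put $w=v_{\bar k}-v_{k_0}$. By (9), (10) and (19), $|w|^2\ge\xi/(5\delta)$. By (12),
$$|\hat x-v_{\bar k}|^2=|u-w|^2\ge|u|^2-2\beta|u|+|w|^2\ge|w|^2-\beta^2.$$
Together with (20), this gives $|\hat x-x^*|^2\ge\xi/(6\delta)$. Hence $\Phi(\hat x)-\Phi^*\ge\delta\xi/24$. Finally, $\Phi(0)-\Phi^*\le1$ by (18). □

## 6 Hard training sets

### 6.1 Bounded kernels

**Theorem 6.1** *For every $a$ there are $c>0$ and $\gamma_0$ with the following property. Let*
$$\gamma_0\le\gamma\le1/\epsilon\le n^{1/200}.$$
*Suppose an algorithm returns an $\epsilon$-solution of (1) with probability at least $1/2$ for every bounded kernel matrix and every $y\in\{-1,1\}^n$.*

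*(a) If it is a violation algorithm with at most $n^a$ tests, its worst-case number of violations is at least $c\,n\sqrt\gamma\log(1/\epsilon)/\log n$.*

*(b) If it is an SMO-type algorithm of order $a$, its worst-case number of iterations is at least $c\,n\sqrt\gamma\log(1/\epsilon)/\log^2n$.*

*Proof* Let $p=n-1$, and let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp$. Fix labels with $|\mathbf 1^Ty|\le1$, and put
$$K=\tfrac15U\bigl((2+1/\gamma)I-W\bigr)U^T.$$
By (F4), $0\preceq K\preceq I$ with overwhelming probability. It is then the linear kernel matrix of points in the unit ball.

Define $\theta\in(0,1)$ by $\theta+1/\theta=2+6/\gamma$. Then $U^T\widetilde KU=H/(5\theta)$ and $\gamma^{-1/2}\le\delta\le\sqrt{6/\gamma}$. Substituting $\alpha=Ux$ and rescaling turns (1) into (8), with relative errors unchanged.

Suppose the claimed bound fails. On invalid kernel matrices, stop the algorithm if it exceeds its budget or becomes undefined. In case (b), Lemma 5.1 converts it into a violation algorithm with polynomially many tests and $O(\log n)$ expected violations per iteration.

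For small $c$, Theorem 5.1 now applies with $\xi=\epsilon^{1/4}$. With probability at least $0.9$, a feasible output has relative error at least
$$\delta\xi/24\ge\epsilon^{3/4}/24>2\epsilon,\tag{21}$$
provided $\gamma_0$ is large. This contradicts the success probability, which is at least $1/2-o(1)$ on the random instance. □

### 6.2 Radial basis function kernel

**Theorem 6.2** *Fix integers $a,k\ge1$, and let $n$ be a multiple of $k$. Consider algorithms required to succeed only on regression problems with inputs in $\mathbb R^n$ and kernel $\exp(-|x-x'|^2/2)$. In the parameter range of Theorem 6.1, both of its lower bounds hold with $\sqrt\gamma$ replaced by $\gamma^{k/(2k+2)}$. The constants depend on $a$ and $k$.*

*Proof* Put $p=n/k-1$. Let $U$ have orthonormal columns spanning $\mathbf 1^\perp\subset\mathbb R^{p+1}$, and put $\widetilde W=UWU^T$. Set
$$h=\gamma^{-1/(2k+2)},\qquad s=\frac hk(1,\dots,k)^T,\qquad\omega=p^{-1/4}.$$
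Powers of $s$, exponentials and logarithms below are entrywise. Define a matrix with $k\times k$ blocks
$$\widehat K_{ii}=\exp(ss^T+\omega I),\qquad\widehat K_{ij}=\mathbf 1\mathbf 1^T-\tfrac12\widetilde W_{ij}ss^T+\tfrac1{8p}s^2(s^2)^T\quad(i\ne j).$$
Let $B$ be the positive diagonal matrix for which $K=B\widehat KB$ has unit diagonal. It is deterministic, so $K$ is affine in $W$.

*Validity of the kernel.* The matrix $\widetilde W$ has the law of $UU^TW'UU^T$, where $W'$ has order $p+1$ and the same entry variances as $W$. With overwhelming probability, its entries are $O(\ell p^{-1/2})$ and differ from those of $W'$ by $O(\ell/p)$. Taylor expansion gives
$$\log\widehat K=(I-\widetilde W/2)\otimes ss^T+\omega I+\mathcal R.$$
The remainder consists of diagonal blocks of size $O(\ell p^{-1/2})$, entries of size $O(\ell^3p^{-3/2})$, and the off-diagonal blocks
$$\tfrac18\bigl(1/p-W_{ij}'^2\bigr)s^2(s^2)^T.$$
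For $i<j$ the last coefficients are independent, centered and subexponential at scale $1/p$. By the matrix Bernstein inequality [30], they form a matrix of norm $O(\ell p^{-1/2})$ with probability $1-o(1)$. Hence $\|\mathcal R\|\le p^{-0.4}$.

By (F4) and the choice of $\omega$, the matrix $\log\widehat K$ is then positive semidefinite. It is therefore the Gram matrix of some $x_1,\dots,x_n\in\mathbb R^n$, and $K_{ij}=\exp(-|x_i-x_j|^2/2)$.

*Reduction to (8).* In the variable $z=B\alpha$, the Hessian of (1) differs by $O(\omega)$ in norm from
$$H_0=\mathbf 1\mathbf 1^T\otimes\Bigl(\mathbf 1\mathbf 1^T+\tfrac1{8p}s^2(s^2)^T\Bigr)+(I-\widetilde W/2)\otimes ss^T+I\otimes M_0,$$
where
$$M_0=\sum_{j\ge2}\frac{s^j(s^j)^T}{j!}+\gamma^{-1}\operatorname{diag}\bigl(e^{s_i^2+\omega}\bigr).$$
By (F4), $H_0\succeq I/(2\gamma)$. So the two quadratic forms agree within a factor $1\pm O(\omega\gamma)=1\pm o(\epsilon)$. An $\epsilon$-solution is thus a $2\epsilon$-solution of the problem with Hessian $H_0$.

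Take targets $y=B(Uv_0\otimes s)$. Put $x=(U^T\otimes s^T)z$ and $\mu=\min\{r^TM_0r:s^Tr=1\}$, with minimizer $r^*$. The matrix $H_0$ preserves $\mathbf 1\otimes\mathbb R^k$ and its orthogonal complement. Hence
$$\tfrac12z^TH_0z-y^T\alpha\ge\tfrac12x^T\bigl((1+\mu)I-W/2\bigr)x-v_0^Tx.$$
Equality holds at $z=Ux\otimes r^*$, which is feasible. The right side is a rescaling of (8), with $\theta+1/\theta=2+2\mu$. An $\epsilon$-solution therefore gives relative error at most $2\epsilon$ for (8).

It remains to estimate $\mu$. The Vandermonde system $r^Ts=1$, $r^Ts^j=0$ for $2\le j\le k$, has a solution with $|r|=O(1/h)$. For large $\gamma_0$ we also have $|s|\le1$, so
$$\gamma^{-1}\le\mu\le C\bigl(h^{2k}+\gamma^{-1}h^{-2}\bigr)=2C\gamma^{-k/(k+1)}.$$
Since $\delta^2=2\mu\theta$, we get $\gamma^{-1/2}\le\delta\le C'\gamma^{-k/(2k+2)}$. Theorem 5.1 and (21) complete the proof as before. □

### 6.3 Short summary and discussion

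Theorem 6.1 and Sect. 3.1 determine the worst-case iteration complexity of the class in Definition 4.1 within a factor $\log^2n$, in the stated parameter range. They do not assert that CFGSMO itself attains the upper bound.

Some restrictions are unavoidable. Since $n(n+1)/2$ evaluations determine $K$, no bound of this form can hold for arbitrarily large $\gamma$. We have not optimized the exponent $1/200$, and the result is asymptotic. The number of tests must also be limited. Otherwise one could scan increasing objective levels over a fine net of feasible points, and the first violation would give a solution. Similarly, a completely unrestricted selection rule could encode the solution in its indices.

The theorems do not cover scores that depend on unboundedly many linear forms, such as the full gradient norm after a trial step. They also leave room for faster algorithms on low-dimensional data or special kernels.

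## 7 Conclusion

We proved a nearly tight lower bound for LS-SVM training with exact greedy working set selection. For bounded kernels and $\gamma_0\le\gamma\le1/\epsilon\le n^{1/200}$, no SMO-type algorithm of bounded order improves the worst-case iteration count of accelerated random coordinate descent by more than $O(\log^2n)$. This remains true with functional gain maximized over all pairs and with arbitrary conjugate or momentum directions. For regression with the radial basis function kernel in high dimension, the exponent $1/2$ of $\gamma$ is also optimal in this class. Closing the logarithmic gap and extending the range of $\gamma$ toward $n^2$ remain open.
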